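# A Short Proof of the BO-BOS Regret Bound under the Gaussian Posterior Model

Claude

*Autonomous unpublished manuscript*

## Abstract

*Bayesian optimization* (BO) can save training epochs by abandoning unpromising runs. The BO-BOS algorithm of Dai et al. (2019) does so using *Bayesian optimal stopping* (BOS), and its main guarantee is a three-term bound on the simple regret, proved through nine lemmas. This paper gives a short, self-contained proof that never analyzes the stopping problem. The setting is that of the original: a finite domain, smooth monotone learning curves, and a *Gaussian process* (GP) belief that is the true posterior given the recorded data. The resulting bound has one term and one failure probability fewer, and it holds for the realized regret. The premise on the posterior is implicit in the original proof. We show that it holds when all epoch outputs are recorded, and that without it the realized regret can exceed the original bound too often. If only finitely many runs are stopped, the regret for monotone learning curves vanishes almost surely even without this premise.

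## 1. Introduction

Tuning the hyperparameters of a *machine learning* (ML) model is expensive because each candidate setting must be trained before it can be judged. *Bayesian optimization* (BO) keeps the number of candidates small, and its *Gaussian process-upper confidence bound* (GP-UCB) variant has a short and well-known regret analysis (Srinivas et al., 2010).

Several methods also lower the cost of each candidate. Freeze-thaw BO (Swersky et al., 2014) pauses and resumes runs, while Domhan et al. (2015) terminate runs by extrapolating their learning curves. Neither comes with a regret bound. Multi-fidelity BO (Kandasamy et al., 2017) has one, but fixes the length of a run before it starts. The BO-BOS algorithm (Dai et al., 2019) instead lets *Bayesian optimal stopping* (BOS) interrupt a run in progress. Its analysis, the only one known to us, introduces a modified instantaneous regret and splits it in two. One part is treated as in GP-UCB. The other requires a concentration bound for the incumbent, an estimate from the Bellman equation of BOS, and an expectation over the BOS beliefs.

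This paper shows that the split and the entire second part can be removed. The simple regret is at most the regret of *every* query, including a truncated one, so it suffices to bound the regret of each query and average. Under the hypotheses used by the original proof, this gives a stronger inequality (Section 4). One of these hypotheses, that the GP belief is the true posterior, is left implicit there. Since data-dependent stopping is known to bias estimates (Shin et al., 2019), we state it explicitly and show that it cannot simply be dropped.

The ingredients that remain are not new, although we prove them in full. The confidence bound, the determinant estimate, and the comparison of the best query with the average are from Srinivas et al. (2010). The determinant estimate is also known as the elliptical potential lemma (see Carpentier et al., 2020). The bound for a truncated query is Lemma 3 of Dai et al. (2019), whose Lemma 6 already controls the sum that we need. Our simplification consists in showing that this sum is enough. Daulton et al. (2026) use a similar argument, giving the GP-UCB bound plus a penalty for altered queries, in a different setting.

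## 2. Background and Notations

### 2.1. Bayesian Optimization (BO) and GP-UCB

Let $\mathcal D\triangleq\mathcal X\times\{1,\dots,N\}\subset\mathbb R^d$ be finite. An input $\mathbf z=[\mathbf x,n]$ consists of hyperparameters $\mathbf x$ and a number $n$ of epochs. The objective $f$ is drawn from a centered GP whose kernel satisfies $k(\mathbf z,\mathbf z)\le1$.

Iteration $t$ trains a setting $\mathbf x_t$ for $n_t$ epochs. Epoch $n$ outputs $y_{t,n}\triangleq f([\mathbf x_t,n])+\epsilon_{t,n}$, where the noises are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $f$. Write $\mathbf z_t\triangleq[\mathbf x_t,n_t]$ and $y_t\triangleq y_{t,n_t}$. With $\mathbf z^*$ a maximizer of $f$ on $\mathcal D$, the *simple regret* is
$$S_T\triangleq f(\mathbf z^*)-\max_{t\le T}f(\mathbf z_t).$$

The *record* after $t$ iterations contains $(\mathbf z_1,y_1),\dots,(\mathbf z_t,y_t)$, together with the intermediate outputs observed at epochs in a fixed set $J$. Dai et al. (2019) take $J=\emptyset$ in their algorithm and a nonempty $J$ in their experiments. If the record has inputs $Z$ and outputs $\mathbf y$, the GP belief has mean and variance
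$$\begin{aligned}\mu_t(\mathbf z)&\triangleq\mathbf k_Z(\mathbf z)^\top(\mathbf K_Z+\sigma^2\mathbf I)^{-1}\mathbf y,\\ \sigma_t^2(\mathbf z)&\triangleq k(\mathbf z,\mathbf z)-\mathbf k_Z(\mathbf z)^\top(\mathbf K_Z+\sigma^2\mathbf I)^{-1}\mathbf k_Z(\mathbf z),\end{aligned}\tag{1}$$
where $\mathbf K_Z$ is the kernel matrix of $Z$ and $\mathbf k_Z(\mathbf z)\triangleq[k(\mathbf z',\mathbf z)]_{\mathbf z'\in Z}$. Fix $\delta,\delta',\delta''\in(0,1)$ and put
$$\beta_t\triangleq2\log\frac{|\mathcal D|t^2\pi^2}{6\delta},\qquad C_1\triangleq\frac{8}{\log(1+\sigma^{-2})},\qquad\gamma_T\triangleq\max_{Z\in\mathcal D^T}\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf K_Z).$$
Thus $\gamma_T$ is the *maximum information gain* from $T$ observations. For $Z\in\mathcal D^T$, the matrix $\mathbf K_Z$ has rank at most $|\mathcal D|$ and trace at most $T$, so
$$\gamma_T\le\tfrac12|\mathcal D|\log(1+\sigma^{-2}T).\tag{2}$$

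### 2.2. Bayesian Optimal Stopping (BOS)

Let $y^*_{t-1}\triangleq\max_{t'<t}y_{t'}$ and $\xi_t\triangleq\sqrt{2\sigma^2\log(\pi^2t^2(t-1)/(6\delta''))}$ for $t>1$, with $y_0^*=\xi_1=0$. After epoch $n$, BOS computes the probability $p$, given $y_{t,1},\dots,y_{t,n}$, that $f([\mathbf x_t,N])$ exceeds the level $y^*_{t-1}-\xi_t$. It then recommends the decision with the smallest expected loss:

- $d_1$ declares that the level will not be exceeded, and has loss $K_{1,t}\,p$.
- $d_2$ declares the opposite, and has loss $K_2(1-p)$.
- $d_0$ waits, and has loss $c_{d_0}$ plus the expected optimal loss in the next epoch.

By convention, $K_{1,t}=+\infty$ rules out $d_1$. Our main proof uses nothing from this subsection.

## 3. BO-BOS Algorithm

BO-BOS is intended for objectives that improve with training:

**Assumption 1.** $f([\mathbf x,n])\le f([\mathbf x,n+1])$ for all $\mathbf x\in\mathcal X$ and $1\le n<N$.

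Dai et al. (2019) also require $0\le f\le1$, which we do not need. All our probabilities are taken under the GP prior. We treat Assumption 1 as a property of the realized $f$, so our conclusions apply to the outcomes that have this property.

Fix $1\le N_0<N$ and $\kappa\ge1$. Iteration $t$ selects
$$\mathbf x_t\in\arg\max_{\mathbf x\in\mathcal X}\ \mu_{t-1}([\mathbf x,N])+\sqrt{\beta_t}\,\sigma_{t-1}([\mathbf x,N]),\tag{3}$$
with ties broken in a fixed order. Training ends at the first epoch $n>N_0$ that meets both of the following conditions, or at $N$ if no earlier epoch does:

**C1.** BOS recommends $d_1$.

**C2.** $\sigma_{t-1}([\mathbf x_t,N])\le\kappa\,\sigma_{t-1}([\mathbf x_t,n])$.

This final epoch is $n_t$, and the record is then updated. Note that C2 always holds at $n=n_t$, because it is trivial at $n=N$.

## 4. Theoretical Analysis

Dai et al. (2019) impose the following smoothness condition on all $d$ coordinates. We need it only for the epoch coordinate.

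**Assumption 2.** The GP $f$ is defined and differentiable in $n$ on $\mathcal X\times[1,N]$. For some $a,b>0$ and all $L\ge0$,
$$\Pr\big(\sup|\partial f/\partial n|>L\big)\le a\exp(-(L/b)^2).$$

They also take (1) to be the posterior of $f$ (their Section 2.1), and their Lemma 1 rests on this. We list it as an assumption.

**Assumption 3.** For all $t\ge0$ and $\mathbf z\in\mathcal D$, the conditional law of $f(\mathbf z)$ given the record after $t$ iterations is $\mathcal N(\mu_t(\mathbf z),\sigma_t^2(\mathbf z))$.

Assumption 3 holds whenever each decision to select, continue, or stop depends only on recorded outputs seen so far and on independent randomness. In that case the likelihood of the record, as a function of $f$, is proportional to $\prod_{(\mathbf z,y)}\exp(-(y-f(\mathbf z))^2/(2\sigma^2))$. This is the likelihood for fixed inputs, so Bayes' rule gives (1). In particular, the assumption holds for BO-BOS with $J=\{1,\dots,N\}$. It also holds for any $J$ if the $n_t$ are fixed in advance.

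**Theorem 1.** *Suppose that Assumptions 2 and 3 hold. Let $\tau_T\triangleq\sum_{t=1}^T\mathbb 1_{n_t<N}$, and let $\delta'\le da$ so that the bound below is defined. With probability at least $1-\delta-\delta'$, if $f$ satisfies Assumption 1, then for all $T\ge1$,*
$$S_T\le\frac{\kappa\sqrt{TC_1\beta_T\gamma_T}}{T}+\frac{\tau_T}{T}Nb\sqrt{\log\frac{da}{\delta'}}.\tag{4}$$
*Under the same assumptions, this remains true with any other stopping rule in place of C1.*

For comparison, Theorem 1 of Dai et al. (2019) states that, with probability at least $1-\delta-\delta'-\delta''$,
$$\mathbb E[S_T]\le\frac{\kappa\sqrt{TC_1\beta_T\gamma_T}}{T}+\frac1T\sum_{t=1}^T\eta_t+\frac{\tau_T}{T}Nb\sqrt{\log\frac{da}{\delta'}},\qquad\eta_t\triangleq\frac{K_2+c_{d_0}}{K_{1,t}}.\tag{5}$$
The expectation is over the BOS beliefs about the stopped runs. We read it as their proof does (their Equation 11): the stopping epochs are held fixed, and the confidence and smoothness bounds remain in force inside the expectation. We prove (4) pointwise wherever those two bounds hold. Since $\eta_t\ge0$, averaging gives (5) with the same constants, for every choice of BOS costs.

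Theorem 2 of Dai et al. (2019) gives no regret when $K_{1,t}=+\infty$ from some iteration onward. In that case $\tau_T$ is bounded, so the result is immediate from (2) and (4). This asymptotic statement in fact needs neither Assumption 2 nor Assumption 3:

**Theorem 2.** *For any $J$, the following holds almost surely. If $f$ satisfies Assumption 1 and only finitely many runs are stopped early, then $S_T\to0$.*

The finite-time bound behaves differently. When $J=\emptyset$, the stopping decision uses outputs that are then discarded, and this can bias the record.

**Proposition 1.** *There are a horizon $T$ and an instance of BO-BOS, with $J=\emptyset$, exactly solved BOS problems, and Assumption 2 satisfied in every coordinate, for which the following event has probability greater than $\delta+\delta'+\delta''$: $f$ satisfies Assumption 1, $0\le f\le1$ on $\mathcal D$, and $S_T$ exceeds the right-hand side of (5).*

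We therefore do not claim (4) without Assumption 3. The original proof has the same limitation. In the instance of Proposition 1, the confidence bound of its Lemma 1 must fail with probability greater than $\delta$, since otherwise our argument would give (4). The instance uses small costs $K_{1,t}$, which the original Theorem 1 permits and the original Theorem 2 does not.

Appendix A.1 contains the whole proof of Theorem 1. Appendices A.2 and B prove the two supplementary results and are not used in it.

## 5. Conclusion

Under its own hypotheses, including the Gaussian posterior, the regret bound of BO-BOS follows by averaging one inequality. BOS enters the bound only through the number of runs that it stops, so its costs and the accuracy of its solution need no analysis. What does matter is that stopping leaves the GP belief valid, and recording every epoch output guarantees this.

## A. Proof of Theorems 1 and 2

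### A.1. Proof of Theorem 1

**The good event.** Let $E_t$ be the event that $|f(\mathbf z)-\mu_{t-1}(\mathbf z)|\le\sqrt{\beta_t}\,\sigma_{t-1}(\mathbf z)$ for all $\mathbf z\in\mathcal D$. Assumption 3, the tail bound $\Pr(|\mathcal N(0,1)|>u)\le e^{-u^2/2}$ for $u\ge0$, and a union bound give
$$\sum_{t\ge1}\Pr(E_t^c)\le\sum_{t\ge1}|\mathcal D|e^{-\beta_t/2}=\delta.\tag{6}$$
Put $L\triangleq b\sqrt{\log(da/\delta')}$. By Assumption 2, $\Pr(\sup|\partial f/\partial n|>L)\le\delta'$. So, with probability at least $1-\delta-\delta'$, every $E_t$ holds and $f$ is $L$-Lipschitz in $n$. Fix such an outcome in which $f$ satisfies Assumption 1.

**One query.** By Assumption 1, we may take $\mathbf z^*=[\mathbf x^*,N]$. For every $t\le T$,
$$\begin{aligned}S_T&\overset{\text{(i)}}{\le}f(\mathbf z^*)-f(\mathbf z_t)\\&\overset{\text{(ii)}}{\le}\mu_{t-1}([\mathbf x_t,N])+\sqrt{\beta_t}\,\sigma_{t-1}([\mathbf x_t,N])-f(\mathbf z_t)\\&\overset{\text{(iii)}}{\le}2\sqrt{\beta_t}\,\sigma_{t-1}([\mathbf x_t,N])+f([\mathbf x_t,N])-f(\mathbf z_t)\\&\overset{\text{(iv)}}{\le}2\kappa\sqrt{\beta_T}\,\sigma_{t-1}(\mathbf z_t)+NL\,\mathbb 1_{n_t<N}.\end{aligned}\tag{7}$$
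Here (i) is the definition of $S_T$, and (ii) uses $E_t$ at $\mathbf z^*$ together with (3). Step (iii) uses $E_t$ at $[\mathbf x_t,N]$. Step (iv) uses C2, $\beta_t\le\beta_T$, and the Lipschitz bound.

**The average.** Let $s_t^2$ be the variance in (1) at $\mathbf z_t$, computed from $\mathbf z_1,\dots,\mathbf z_{t-1}$ alone. Additional observations cannot increase a Gaussian conditional variance, so $\sigma_{t-1}(\mathbf z_t)\le s_t\le1$. For $Z=(\mathbf z_1,\dots,\mathbf z_T)$, formula (1) shows that the successive pivots (Schur complements) of $\mathbf I+\sigma^{-2}\mathbf K_Z$ are $1+\sigma^{-2}s_t^2$. Bernoulli's inequality for exponents in $[0,1]$ now gives
$$(1+\sigma^{-2})^{\sum_{t\le T}s_t^2}\le\prod_{t\le T}(1+\sigma^{-2}s_t^2)=\det(\mathbf I+\sigma^{-2}\mathbf K_Z)\le e^{2\gamma_T}.$$
Hence $\sum_{t\le T}s_t^2\le C_1\gamma_T/4$, and by the Cauchy–Schwarz inequality,
$$2\sum_{t\le T}\sigma_{t-1}(\mathbf z_t)\le\sqrt{TC_1\gamma_T}.\tag{8}$$
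Averaging (7) over $t=1,\dots,T$ and inserting (8) yields (4). $\square$

### A.2. Proof of Theorem 2

There are countably many sequences $\nu=(\nu_t)$ in $\{N_0+1,\dots,N\}$ that are eventually equal to $N$. For each of them, run the algorithm on the same $f$ and the same noises, but force $n_t=\nu_t$. Each forced run satisfies Assumption 3. By (6) and the Borel–Cantelli lemma, almost surely every forced run violates only finitely many of its events $E_t$.

If the actual algorithm stops early finitely often, then by induction on $t$ it coincides with the forced run for $\nu=(n_t)$. So there is a $t_0$ such that $E_t$ holds and $n_t=N$ for all $t>t_0$. Sum steps (i)–(iii) of (7) over $t_0<t\le T$, and apply (8), which holds for every outcome. This gives
$$(T-t_0)S_T\le\sqrt{TC_1\beta_T\gamma_T}.$$
By (2), the right-hand side is $O(\sqrt T\log T)$, so $S_T\to0$. $\square$

## B. Proof of Proposition 1

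In the following instance, stopped runs report values that are biased downward, and this hides the better of two settings. Throughout, $M$ is a large integer, and $\Phi$ and $\phi$ are the standard normal distribution function and density.

### B.1. The Instance

Take $\mathcal X=\{0,1\}$, $N_0=1$, $N=3$, and $\sigma=1$. For independent $v\sim\mathcal N(0,1/15)$ and $w\sim\mathcal N(0,1/2)$, let
$$f([0,\cdot])=(w-v,\ v,\ w),\qquad f([1,\cdot])=(2v,\ 2v,\ 2v).$$
Extend $f$ to $[0,1]\times[1,3]$ by polynomial interpolation. Its partial derivatives are bounded by a constant times $|v|+|w|$, so Assumption 2 holds in both coordinates with absolute constants $a\ge1$ and $b$. Set
$$\delta=\delta'=\delta''=e^{-M^2},\qquad\kappa=m\triangleq M^4,\qquad T=2^{M^3},\qquad K_2=c_{d_0}=1.$$
Let $s\triangleq\sqrt{17/50}$ and $q_t\triangleq(\xi_t-M+1)/s$. Take $K_{1,t}\triangleq\Phi(-q_t)/\Phi(q_t)$ for $2\le t\le m$, and $K_{1,t}\triangleq+\infty$ otherwise.

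For $2\le t\le m$ we have $q_t=O(M)$, so $\eta_t\le e^{O(M^2)}$. All other $\eta_t$ vanish. Also $\tau_T\le m$, and both $\beta_T$ and $\gamma_T$ are $O(M^3)$. Hence the right-hand side of (5) tends to $0$ as $M\to\infty$.

Consider a run of setting $0$ with $2\le t\le m$. It can be stopped early only at epoch 2. There C2 holds, because
$$\sigma_{t-1}([0,3])\le1\le\frac{m}{\sqrt{15+m}}\le\kappa\,\sigma_{t-1}([0,2]).$$
Given the first two outputs of this run, Gaussian conditioning shows that the BOS belief of $w$ is $\mathcal N((16y_{t,1}+y_{t,2})/50,\ s^2)$. Decision $d_0$ costs at least $1$, which is more than $d_2$. So $d_1$ is optimal exactly when $p\le1/(1+K_{1,t})=\Phi(q_t)$, that is, when
$$(16y_{t,1}+y_{t,2})/50\le y^*_{t-1}-M+1.\tag{9}$$

### B.2. Lower Bound on the Probability of a Bad Event

Iteration 1 selects setting $0$, since $1/2>4/15$, and it runs to completion. Condition on $v$, $w$, and $y_1=M+r$ with $r\in[0,1]$. For all $t\ge2$, define
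$$\tilde y_{t,n}\triangleq f([0,n])+\epsilon_{t,n},\qquad I_t\triangleq\mathbb 1\{(16\tilde y_{t,1}+\tilde y_{t,2})/50\le1+r\}.$$
These variables are i.i.d. across $t$, with a law that does not depend on $M$.

At $v=w=0$ we have $\mathbb E[I_t]\ge\Phi(3)>4/5$. At that point we also have $\mathbb E[I_t\tilde y_{t,2}]<0$, because $\tilde y_{t,2}$ is symmetric and $\Pr(I_t=1\mid\tilde y_{t,2})$ is strictly decreasing. By continuity and compactness, there are constants $c>0$ and $\varepsilon\in(0,1/3)$ such that $\mathbb E[I_t]>4/5$ and $\mathbb E[I_t\tilde y_{t,2}]<-c$ throughout
$$G\triangleq\{(v,w,r):\ \varepsilon\le v\le w\le3\varepsilon/2,\ 0\le r\le1\}.$$
On $G$, the function $f$ satisfies Assumption 1 and maps $\mathcal D$ into $[0,1]$. Moreover, $2v-w\ge\varepsilon/2$. Fix a point of $G$ and consider three events:

- **(a)** For all $t\ge2$, both $\sum_{j=2}^t(5I_j-4)\ge0$ and $\sum_{j=2}^t(-I_j\tilde y_{j,2}-c)\ge0$.
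- **(b)** $\tilde y_{t,n}\le M$ for all $2\le t\le m$ and all $n$.
- **(c)** Every partial sum of the $\tilde y_{t,3}$, taken in order over those $t\ge2$ with $I_t=0$ or $t>m$, is at least $-M$.

Event (a) has a positive probability that does not depend on $M$. Indeed, both walks have positive drift. By the strong law of large numbers, there is an integer $B$ such that, with positive probability, both stay above $-B$ forever. It suffices to precede such a path by $B$ steps in which both increments are at least $1$, and these steps also have positive probability.

Event (b) fails with probability at most $3me^{-(M-1)^2/2}=o(1)$. In (c), the selection of terms is independent of the third-epoch noises, so the terms are i.i.d. $\mathcal N(w,1)$ with $w>0$. Their partial sums are almost surely bounded below, so (c) also fails with probability $o(1)$.

On $G$, the conditional density of $y_1$ at $M+r$ is at least $\phi(M+1)$. Integrate over $G$ and apply Fatou's lemma. For some constant $c'>0$ and all large $M$,
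$$\Pr\big((v,w,r)\in G\text{ and (a), (b), (c) hold}\big)\ge c'\phi(M+1)>3e^{-M^2}.\tag{10}$$

### B.3. Putting Things Together

On the event in (10), we show by induction that the first $T$ iterations all select setting $0$. Suppose that the first $t<T$ do. By (b), the incumbent stays equal to $y_1$ through iteration $\min(t,m)$. So, by (9), the stopped runs are exactly those $j\in\{2,\dots,\min(t,m)\}$ with $I_j=1$.

Let $A$ and $F$ count the stopped and completed runs, and let $V$ and $W$ be the respective sums of their recorded outputs. Stopped runs observe $v$ and completed runs observe $w$. By (1), the acquisition values of settings $0$ and $1$ are therefore
$$U_0=\frac{W}{2+F}+\sqrt{\frac{\beta_{t+1}}{2+F}},\qquad U_1=\frac{2V}{15+A}+2\sqrt{\frac{\beta_{t+1}}{15+A}}.$$
By (c) and $y_1\ge M$, we have $W\ge0$. There are two cases:

- If $t\le m$, then (a) gives $V\le0$ and $A\ge4(F-1)$. Thus $15+A>4(2+F)$, and $U_1<U_0$.
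- If $t>m$, then (a) gives $V\le-c(M^4-1)$, whereas $\sqrt{\beta_{t+1}(15+A)}=O(M^{7/2})$. Thus $U_1<0<U_0$ for large $M$.

This completes the induction. Consequently $S_T=2v-w\ge\varepsilon/2$ on an event of probability greater than $\delta+\delta'+\delta''$. For large $M$, this exceeds the right-hand side of (5). $\square$
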